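\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hyphens]{url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{A Worst-Case Analysis of \\ Additive Games with a Commission}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ethier and Lee showed that, under their Model B2, the casino game \textit{baccara chemin de fer} has a unique Nash equilibrium for all but at most two commission rates $\alpha\in[0,1/10]$. Their tool, Foster's algorithm, was formulated for additive $2\times2^n$ bimatrix games. We determine how many exceptional rates an additive game can have.

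We consider additive $m\times2^n$ win--lose--tie games with a commission on Banker wins, and we identify Banker strategies that have the same drawing probabilities. Suppose that the equilibrium is unique for all but finitely many rates. If $m=2$, $n\ge2$, and Player mixes in every equilibrium, then the largest possible number of exceptions is exactly $n(n-1)$. For each fixed $m\ge2$, with no assumption about mixing, it is asymptotic to $m\binom nm$ as $n\to\infty$. If uniqueness is not assumed, the largest possible number of isolated equilibria at a fixed positive rate is asymptotic to $\binom n{m-1}$.
\medskip

\noindent\textbf{Classification}: MSC primary 91A05; secondary 91A60, 52C35
\end{abstract}

\section{Introduction}

In \textit{baccara chemin de fer}, Banker has an enormous number of pure strategies, but each is a list of stand-or-draw decisions whose effects on the payoffs add up. This additivity underlies the solutions of the zero-sum parlor game by Kemeny and Snell (1957), Foster (1964), and Ethier and G\'amez (2013). Ethier and Lee (2023) treated the casino game, in which the house keeps a fraction $\alpha\in[0,1/10]$ of Banker's wins. They extended Foster's algorithm to additive $2\times2^n$ bimatrix games and applied it to their Model B2, where Player has two pure strategies. For each number of decks, they found a unique Nash equilibrium at all but at most two values of $\alpha$.

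The algorithm assigns to each doubtful Banker decision a curve in the $(\alpha,p)$-plane, $p$ being Player's drawing probability. Every point where two curves cross must be examined. With six decks there are 20 curves and 23 crossings, and just one crossing gives an exception. One may therefore ask how much of ``unique, with rare exceptions'' is true of additive games in general. There are two questions.
\begin{itemize}
\item If the equilibrium is unique for all but finitely many rates, how many exceptions can there be?
\item If uniqueness is not assumed, how many isolated equilibria can there be at one rate?
\end{itemize}

We study them in the following class of games. In an $m\times2^n$ \textit{commission game}, Player chooses $u\in\{0,\ldots,m-1\}$, and Nature then chooses $l\in\{0,\ldots,n\}$ with probability $\mu_u(l)$, which is positive for $l\ge1$. If $l=0$, chance alone decides the game. Otherwise Banker sees $l$, but not $u$, and stands ($v=0$) or draws ($v=1$). He then wins with probability $W_{u,v}(l)$, loses with probability $L_{u,v}(l)$, and otherwise ties. The payoffs to (Player, Banker) in these three cases are $(-1,1-\alpha)$, $(1,-1)$, and $(0,0)$. The probabilities do not depend on $\alpha$. Mixed strategies of Banker with the same $n$ drawing probabilities give the same payoffs, and we identify them. A rate $\alpha\in[0,1/10]$ is \textit{exceptional} if there is more than one equilibrium at that rate.

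For $m=2$ and $n\ge2$, the answer to the first question is exactly $n(n-1)$, provided Player mixes in every equilibrium, as he does in \textit{baccara}. In the extremal games every two curves cross twice, and every crossing gives an exception. For each fixed $m\ge2$, the answers to the two questions are asymptotic to $m\binom nm$ and $\binom n{m-1}$ as $n\to\infty$. These results concern the whole class. The extremal games are artificial, and their parameters differ widely in size.

The closest earlier work on the first question is geometric. Bern et al.\ (1995) found three-dimensional zonotopes whose planar sections have quadratically many edges. R\"orig, Witte, and Ziegler (2009) extended this to all dimensions by nesting zigzags, an idea that we borrow. Their count corresponds to about $(n/m)^m$ exceptions. To reach $m\binom nm$, we make almost every set of $m$ decisions produce an exception, and we make it do so $m$ times. The closest work on the second question is that of Ickstadt, Theobald, and von Stengel (2026). They showed that, in ordinary $m\times n$ games with $m$ fixed, almost all of the $O(n^{\lfloor m/2\rfloor})$ vertices allowed by the upper bound theorem can be equilibrium strategies.

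Section~\ref{sec:lemmas} gives an upper bound and a method for constructing games with many exceptions. Section~\ref{sec:two} applies them when $m=2$, and Section~\ref{sec:many} does so for general $m$. Section~\ref{sec:fixed} answers the second question. None of the proofs requires a computer.

\section{Two Lemmas for Commission Games}\label{sec:lemmas}

Let Player use the mixed strategy $\bm p$, and let Banker draw at $l$ with probability $(1+y_l)/2$, where $\bm y\in[-1,1]^n$. Put $b_{u,v}(l):=(1-\alpha)W_{u,v}(l)-L_{u,v}(l)$ and
\[
f_l(\bm p,\alpha):=\frac12\sum_{u=0}^{m-1}p_u\,\mu_u(l)\,[b_{u,1}(l)-b_{u,0}(l)]=\langle\bm g_l-\alpha\bm h_l,\bm p\rangle ,
\]
where the last equality defines $\bm g_l,\bm h_l\in\R^m$. Banker's payoff is $\sum_ly_lf_l(\bm p,\alpha)$ plus a term that does not involve $\bm y$. Player's payoff has the form
\begin{equation}\label{player}
-\langle\bm c,\bm p\rangle-\sum_{l=1}^ny_lf_l(\bm p,0)
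\end{equation}
for some $\bm c\in\R^m$. Write $\Sgn s:=\{\sgn s\}$ for $s\ne0$ and $\Sgn0:=[-1,1]$. Then $(\bm p,\bm y)$ is an equilibrium if and only if $\bm p$ maximizes \eqref{player} and $y_l\in\Sgn f_l(\bm p,\alpha)$ for every $l$.

The vectors $\bm c$, $\bm g_l$, and $\bm h_l$ can be prescribed freely. Indeed, take $\mu_u(l)=1/n$ for $l\ge1$ and
\[
W_{u,v}(l)=\tfrac13+\lambda(2v-1)h_{l,u},\qquad
L_{u,v}(l)=W_{u,v}(l)-\lambda[(2v-1)g_{l,u}+c_u/n].
\]
For small $\lambda>0$ these are valid probabilities. They give the prescribed vectors multiplied by $\lambda/n$, and this factor does not affect the equilibria.

\begin{lemma}[Upper bound]\label{lem:upper}
Suppose that an $m\times2^n$ commission game has finitely many exceptional rates.

$({\rm a})$ Their number is at most $m\binom{m+n-1}{m}$.

$({\rm b})$ If $m=2$, $n\ge2$, and Player mixes in every equilibrium at every rate, their number is at most $n(n-1)$.
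\end{lemma}

\begin{remark}
No nondegeneracy is assumed. Also, when $m=2$, our identification of Banker strategies does not change the set of exceptional rates. If at most one $y_l$ lies in $(-1,1)$, then $\bm y$ determines Banker's mixed strategy. If two do, they can be varied without changing the difference between Player's two payoffs, so the rate is exceptional in either sense.
\end{remark}

\begin{proof}
Consider the list of $n+m$ vectors consisting of $\bm f_l(\alpha):=\bm g_l-\alpha\bm h_l$ and the unit vectors of $\R^m$. Each sublist has its maximal rank for all but finitely many $\alpha$. Let $(\bm p,\bm y)$ be an equilibrium at $\alpha_0$, and let $Z$ be the sublist of vectors orthogonal to $\bm p$ at $\alpha_0$.

Suppose that $Z$ has its maximal rank at $\alpha_0$. Then the orthogonal projection onto $Z^\perp$ is continuous in $\alpha$ near $\alpha_0$. Projecting $\bm p$ and normalizing gives a vector $\bm p(\alpha)$ that tends to $\bm p$ as $\alpha\to\alpha_0$. For $\alpha$ near $\alpha_0$, its inner products with the $n+m$ vectors have the same signs as at $\alpha_0$. Thus it is a mixed strategy with the same support as $\bm p$, and $(\bm p(\alpha),\bm y)$ is an equilibrium at $\alpha$. If this applied to two distinct equilibria at $\alpha_0$, all nearby rates would be exceptional. So at each exceptional rate $\alpha_0$, the rank of $Z$ drops for some equilibrium.

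$({\rm a})$ At a rate where $Z$ has maximal rank, extend a maximal independent sublist of $Z$ by unit vectors to a basis of $\R^m$. Its determinant is a nonzero polynomial in $\alpha$ that vanishes at $\alpha_0$. A determinant involving $k$ of the $\bm f_l$ has degree at most $k$. The number of exceptional rates is therefore at most
\[
\sum_{k=1}^mk\binom nk\binom mk=m\sum_{k=1}^m\binom nk\binom{m-1}{m-k}=m\binom{m+n-1}{m}.
\]

$({\rm b})$ Here $Z$ contains only vectors $\bm f_l$. If the $\bm f_l$ span $\R^2$ for some $\alpha$, we can use them in place of unit vectors in the extension, and the bound becomes $2\binom n2$. Otherwise the rank drops from 1 to 0, so some $\bm f_l$ that is not identically zero vanishes at $\alpha_0$. There are at most $n\le n(n-1)$ such rates.
\end{proof}

For the lower bounds we pass to a geometric problem. A \textit{form} is an affine function of $(\bm z,t)\in\R^{m-1}\times\R$,
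\[
V(\bm z,t)=V_1z_1+\cdots+V_{m-1}z_{m-1}+V_mt+V_{m+1}.
\]
We identify it with its coefficient vector and write $\bar V:=(V_1,\ldots,V_{m-1})$. A \textit{system} consists of forms $V^1,\ldots,V^n$ and a vector $\bm\theta\in\R^{m-1}$. Its \textit{balance equation} is
\begin{equation}\label{balance}
\bm\theta+\sum_{l=1}^ny_l\bar V^l=\bm0.
\end{equation}
A set $I$ of $m$ indices is \textit{active} if the following conditions hold.
\begin{itemize}
\item The forms $V^l$, $l\in I$, have exactly one common zero $Q$, and no other form vanishes at $Q$.
\item Equation~\eqref{balance} has a solution with $|y_l|<1$ for $l\in I$ and $y_l=\sgn V^l(Q)$ for $l\notin I$.
\end{itemize}
The first condition implies that the $\bar V^l$, $l\in I$, span $\R^{m-1}$. Hence an active set stays active under small perturbations of the system. It also stays active if we adjoin the constant form 1, so the number of forms can always be increased.

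\begin{lemma}[From active sets to exceptions]\label{lem:transfer}
Suppose that a system of $n$ forms has $A\ge1$ active sets, and let $U\subset(0,1/10)$ be a nonempty open interval. Then there is an $m\times2^n$ commission game with finitely many exceptional rates, at least $mA$ of which lie in $U$. At every rate, Player's equilibrium strategy is unique and has full support.
\end{lemma}

\begin{remark}
In the proof, the equilibrium follows a path parametrized by $t$. Although payoffs are linear in $\alpha$, we make $t$ close to a polynomial of degree $m$ in $\alpha$, so that the path is traversed $m$ times. The powers of $\alpha$ are stored in Player's mixed strategy, as in the companion linearization of a polynomial (Gohberg, Lancaster, and Rodman, 1982).
\end{remark}

\begin{proof}
After a small perturbation we may assume the following.

(i) Any $m-1$ of the $\bar V^l$ are linearly independent.

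(ii) Each set $I$ of $m$ forms has exactly one common zero $(\bm z_I,t_I)$, and the $t_I$ are distinct.

(iii) Each solution $\bm y\in[-1,1]^n$ of \eqref{balance} has at least $m-1$ coordinates in $(-1,1)$.

\noindent The first two conditions hold for generic forms. The third excludes only those $\bm\theta$ that lie in finitely many affine subspaces of dimension at most $m-2$.

Using the solution $\bm y$ that belongs to one active set $I$, we find $\gamma>0$ such that, for all $\bm x\in\R^{m-1}$,
\begin{equation}\label{coercive}
\langle\bm\theta,\bm x\rangle+\sum_{l=1}^n|\langle\bar V^l,\bm x\rangle|\ge\sum_{l\in I}(1-|y_l|)\,|\langle\bar V^l,\bm x\rangle|\ge\gamma|\bm x|.
\end{equation}

\textit{The path.} Call $(\bm z,\bm y)$ a \textit{solution at $t$} if \eqref{balance} holds and $y_l\in\Sgn V^l(\bm z,t)$ for all $l$. This is the subgradient condition for $\bm z$ to minimize the convex function $\langle\bm\theta,\bm z\rangle+\sum_l|V^l(\bm z,t)|$. By \eqref{coercive}, minimizers exist and stay bounded when $t$ is bounded. Two solutions $(\bm z,\bm y)$ and $(\bm z',\bm y')$ at $t$ satisfy
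\[
\sum_l(y_l-y_l')\,[V^l(\bm z,t)-V^l(\bm z',t)]=0.
\]
Every term is nonnegative, hence zero. So whenever $|y_l|<1$, the form $V^l$ vanishes at both points. By (i) and (iii), $\bm z=\bm z'$.

The unique minimizer $\bm z(t)$ is therefore continuous in $t$. At each $t$ it agrees with one of finitely many affine functions, obtained by setting $m-1$ forms equal to zero, so it is Lipschitz. If $t$ is none of the $t_I$, at most $m-1$ forms vanish at $(\bm z(t),t)$, and $\bm y$ is unique by (i). If $t=t_I$ with $I$ active, then $\bm y$ is not unique, because we can add a small multiple of a linear dependence among the $m$ vectors $\bar V^l$, $l\in I$.

\textit{The game.} Choose $\alpha_0<\cdots<\alpha_m$ in $U$ and $R>1+\max_I|t_I|$. Let $\psi(\alpha)=\sum_{i=0}^m\psi_i\alpha^i$ be the polynomial with $\psi(\alpha_i)=(-1)^iR$. Describe Player's strategy by $\bm x=(x_1,\ldots,x_{m-1})$, where $x_i:=p_i-1/m$, and put $x_0:=1$. Affine functions of $\bm x$ are the same as linear functions of $\bm p$. For small $\eta,\eps>0$, define
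\begin{gather*}
z_i:=\frac{x_i-\eta\alpha x_{i-1}}{\eps}\quad(1\le i\le m-1),\qquad
t:=\psi_0+\alpha\sum_{i=1}^m\psi_i\eta^{1-i}x_{i-1},\\
f_l(\bm p,\alpha):=\eps V^l(\bm z,t),\qquad\langle\bm c,\bm p\rangle:=\langle\bm\theta,\bm x\rangle.
\end{gather*}
Each $f_l$ is affine in $\bm x$ and in $\alpha$ separately, so this defines a commission game. At $\alpha=0$ we have $\eps\bm z=\bm x$ and $t=\psi_0$. Hence Player's payoff \eqref{player} is $-\langle\bm\theta+\sum_ly_l\bar V^l,\bm x\rangle$ plus a term that does not involve $\bm x$.

In an equilibrium, Player does at least as well with $\bm x$ as with $\bm0$, so $\langle\bm\theta+\sum_ly_l\bar V^l,\bm x\rangle\le0$. Also, $y_l\in\Sgn f_l$ implies
$y_l\langle\bar V^l,\bm x\rangle\ge|\langle\bar V^l,\bm x\rangle|-2|f_l-\langle\bar V^l,\bm x\rangle|$. With \eqref{coercive}, this gives
\[
\gamma|\bm x|\le2\sum_l|f_l-\langle\bar V^l,\bm x\rangle|\le C\eta+C_\eta\eps,
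\]
where $C$ is independent of $\alpha,\eta,\eps$ and $C_\eta$ is independent of $\alpha,\eps$. Fix a small $\eta$. For all small $\eps$, Player's strategy then has full support in every equilibrium. A strategy with full support is a best response exactly when \eqref{balance} holds. So the equilibria are the pairs $(\bm p,\bm y)$ for which $\bm p$ has full support and $(\bm z,\bm y)$ is a solution at $t$.

\textit{The exceptions.} Solving for $\bm x$ gives $x_i=(\eta\alpha)^i+\eps\sum_{j=1}^i(\eta\alpha)^{i-j}z_j$. Thus every equilibrium satisfies
\begin{equation}\label{fixed}
t=\psi(\alpha)+\eps\langle\bm\chi(\alpha),\bm z(t)\rangle,
\end{equation}
where $\bm\chi$ is a vector of polynomials that does not depend on $\eps$. For small $\eps$, the right side is a contraction in $t$, uniformly in $\alpha\in[0,1/10]$. Equation~\eqref{fixed} then has a unique solution $t(\alpha)$, which is continuous and satisfies $|t(\alpha)-\psi(\alpha)|<1$. This determines $\bm z$, and hence $\bm p$. Since an equilibrium exists, this $\bm p$ has full support, and the equilibria at $\alpha$ correspond exactly to the solutions at $t(\alpha)$.

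On each of the $m$ intervals $(\alpha_{i-1},\alpha_i)$, the function $t(\alpha)$ takes every value $t_I$. The active sets therefore give at least $mA$ exceptional rates in $U$. Conversely, every exceptional rate satisfies one of the polynomial equations $t_I=\psi(\alpha)+\eps\langle\bm\chi(\alpha),\bm z(t_I)\rangle$. None of these is an identity, since $t(\alpha)$ is not constant. So there are only finitely many exceptional rates.
\end{proof}

\section{Games with Two Rows}\label{sec:two}

Here $m=2$, as in Model B2. We exhibit a system in which every pair is active. For a large number $X$, let
\[
V^l(z,t):=4^l\,[z-(-1)^lX^l(t-X^l)]\quad(1\le l\le n),\qquad\theta:=-\sum_{l=1}^n(-4)^l.
\]
Fix $j<k$. As $X\to\infty$, the common zero of $V^j$ and $V^k$ satisfies $t\sim X^k$ and $z\sim(-1)^jX^{j+k}$. There the term $(-1)^lX^l(t-X^l)$ is asymptotic to $(-1)^lX^{l+k}$ if $l<k$, and to $-(-1)^lX^{2l}$ if $l>k$. So for large $X$ the other forms have the signs
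\[
y_l=\begin{cases}(-1)^j&\text{if }l<j,\\-(-1)^l&\text{if }j<l<k,\\(-1)^l&\text{if }l>k.\end{cases}
\]

Put $y_j:=0$. The balance equation is $\sum_l[y_l-(-1)^l]\,4^l=0$. The terms with $l>k$ vanish. The term with $l=k-1$ is $(-1)^k4^{k-1}$ if $j=k-1$, and twice that otherwise. The terms with $l<k-1$ have total absolute value less than $\frac23\,4^{k-1}$. Hence the sum over $l<k$ equals $(-1)^k\beta\,4^{k-1}$ with $\frac13<\beta<\frac83$, and the equation is solved by
\[
y_k=(-1)^k(1-\beta/4)\in(-1,1).
\]

All $\binom n2$ pairs are therefore active. Lemma~\ref{lem:transfer} gives a game with at least $n(n-1)$ exceptions, and Lemma~\ref{lem:upper} supplies the upper bounds in our first theorem.

\begin{theorem}\label{thm:two}
Let $n\ge2$. Among the $2\times2^n$ commission games that have finitely many exceptional rates and in which Player mixes in every equilibrium, the largest number of exceptional rates is exactly $n(n-1)$. All of them can be placed in any prescribed nonempty open subinterval of $(0,1/10)$. Without the assumption that Player mixes, the largest number lies between $n(n-1)$ and $n(n+1)$.
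\end{theorem}

The best-response-discontinuity curves of Ethier and Lee are the curves $f_l(\bm p,\alpha)=0$. In our game, each two of them cross twice, and the equilibrium passes through both crossings. So every crossing examined by Foster's algorithm gives a continuum of equilibria, while the equilibrium is unique at all other rates. With 20 curves, six-deck \textit{baccara} has one exception. Theorem~\ref{thm:two} gives a game with 20 curves and 380 exceptions, all between $4.9$ and $5.1$ percent.

\section{Games with $m$ Rows}\label{sec:many}

Now fix any $m\ge2$. To match Lemma~\ref{lem:upper}(a) asymptotically, we need systems in which almost every set of $m$ indices is active. We will build many small systems that share their forms, each with its own $\bm\theta$, and then merge them.

\begin{lemma}[Merging]\label{lem:merge}
Let $V^1,\ldots,V^n$ be forms, not necessarily distinct, let $o_1,\ldots,o_n$ be real numbers, and let $P_1,\ldots,P_q$ be distinct points of $\R^m$. Suppose that, for each $i$, the forms $V^l-o_l$ with $V^l(P_i)=0$, together with some vector $\bm\theta_i$, make up a system with at least $A_i$ active sets. Then some system of $n+q-1$ forms has at least $A_1+\cdots+A_q$ active sets.
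\end{lemma}

\begin{remark}
The extra forms act like the steep lines that join small configurations in constructions of long monotone paths; see Balogh et al.\ (2004).
\end{remark}

\begin{proof}
Replace the coordinate $t$ by $t+\langle\bm\nu,\bm z\rangle$, with $\bm\nu$ small and generic. This preserves all incidences and changes the coefficients only slightly, so active sets stay active. After relabeling, the points $P_i$ have last coordinates $t_1<\cdots<t_q$. With $\sgn0:=0$, put
\[
\bm\theta_i':=\bm\theta_i-\sum_{l=1}^n\sgn(V^l(P_i))\,\bar V^l,\qquad\bm\theta:=\tfrac12(\bm\theta_1'+\bm\theta_q').
\]
The merged system consists of $\bm\theta$, the forms $V^l-\eps o_l$, and the extra forms
\[
\tfrac12\langle\bm\theta_{i+1}'-\bm\theta_i',\bm z\rangle+M\,[t-\tfrac12(t_i+t_{i+1})],\qquad1\le i\le q-1.
\]
Take $M$ so large that the $i$th extra form is negative at $P_1,\ldots,P_i$ and positive at $P_{i+1},\ldots,P_q$.

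Replacing $o_l$ by $\eps o_l$ shrinks the $i$th small system about $P_i$ and leaves its active sets unchanged. For small $\eps>0$, their common zeros are so close to $P_i$ that every form outside the small system has the same sign there as its limit ($\eps\to0$) has at $P_i$. In the balance equation, $\bm\theta$ and the extra forms then contribute
\[
\bm\theta+\tfrac12(\bm\theta_i'-\bm\theta_1')-\tfrac12(\bm\theta_q'-\bm\theta_i')=\bm\theta_i'.
\]
The other outside forms bring this to $\bm\theta_i$. So the active sets of the $i$th small system are active in the merged one. Sets arising from different $i$ are different, since the forms $V^l$ of such a set have $P_i$ as their only common zero.
\end{proof}

Fix an integer $r\ge m$ and a small $\delta>0$. We will construct $r$ families of forms. Through the common zero of a typical choice of $m$ forms from different families, there will pass further forms, which cancel in pairs in the balance equation.

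\medskip\noindent\textit{Step 1: The families.}
At first the coefficients lie in the field $K:=\mathbb Q(X)$ of rational functions, ordered by their values at large $X$. The degree of a rational function is that of its numerator minus that of its denominator. The families are finite product sets
\[
\V_j=C_{j,1}\times\cdots\times C_{j,m+1}\subset K^{m+1},\qquad1\le j\le r,
\]
whose factors are defined in lexicographic order of $(j,g)$. Each element of $C_{j,g}$ will be $\pm X^{e_{j,g}}$ plus terms of lower degree. The $e_{j,g}$ will be positive integers, each more than twice its predecessor.

A \textit{chain} of length $k\le m+1$ is a sequence $V^1,\ldots,V^k$ with $V^h\in\V_{j_h}$ and $j_1<\cdots<j_k$. For every chain,
\begin{equation}\label{minor}
\det(V^h_g)_{1\le h,g\le k}\ne0.
\end{equation}
Indeed, each exponent exceeds the sum of all earlier ones. A term of largest degree in the determinant must therefore use $V^k_k$, then $V^{k-1}_{k-1}$, and so on, so it is unique. Consequently, if $J$ is the span of a chain of length $k$, each $\bm w\in K^k$ consists of the first $k$ coordinates of exactly one vector $\pi_J(\bm w)\in J$.

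To define $C_{j,g}$, let $S_{j,g}$ be the set of $g$th coordinates of the vectors $\pi_J(\bm w-\bm w')$. Here $J$ ranges over the spans of chains of length $k<g$ taken from $\V_1,\ldots,\V_{j-1}$, and $\bm w,\bm w'\in C_{j,1}\times\cdots\times C_{j,k}$. This finite set depends only on earlier choices. Together with 1, it generates a free abelian subgroup of $K$ of finite rank. A large centered box $D$ in this group satisfies $D=-D$ and
\begin{equation}\label{size}
|D|\ge\frac m\delta\sum_{i<j}|\V_i|,
\end{equation}
and all but a fraction $\delta$ of its elements $d$ satisfy $d+S_{j,g}\subset D$. Choose $e=e_{j,g}$ larger than twice the previous exponent and larger than all degrees in $D\cup S_{j,g}$. Put
\[
C_{j,g}:=\begin{cases}(X^e+D)\cup(-X^e+D)&\text{if }g\le m-1,\\X^e+D&\text{if }g=m,\ m+1.\end{cases}
\]

When $g=m+1$, we also take $e$ large enough to ensure the following property.
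\begin{quote}
$(*)$ Let $J$ be the span of a possibly empty chain of length $k-1\le m-1$ from $\V_1,\ldots,\V_{j-1}$. If $V,V'\in\V_j$, $\kappa\in K$, and $V'-\kappa V\in J$, then $\kappa=1$.
\end{quote}
To see that this is possible, write $\tilde V:=V-\pi_J(V_1,\ldots,V_{k-1})$, so that $\tilde V'=\kappa\tilde V$. By \eqref{minor}, $\tilde V_k\ne0$. Hence $\kappa=\tilde V'_k/\tilde V_k$ lies in a finite set that does not depend on $e$. The last coordinates give $X^e+d'=\kappa(X^e+d)$, where $d$ and $d'$ also lie in a finite set that does not depend on $e$. For large $e$ this forces $\kappa=1$.

\medskip\noindent\textit{Step 2: Good chains.}
Call $V\in\V_j$ \textit{inner} if $V_g+S_{j,g}\subset C_{j,g}$ for all $g$. At most a fraction $(m+1)\delta$ of $\V_j$ fails to be inner.

By \eqref{minor}, a chain $V^1,\ldots,V^m$ has exactly one common zero $P$, and a form vanishes at $P$ if and only if it lies in the span of the chain. Define
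\[
J_k:=\operatorname{span}(V^1,\ldots,V^{k-1}),\qquad\T_k:=\V_{j_k}\cap(V^k+J_k).
\]
The chain is \textit{good} if its members are inner and the only members of $\V_1\cup\cdots\cup\V_r$ that vanish at $P$ are those of $\T_1\cup\cdots\cup\T_m$.

Fix $j_1<\cdots<j_m$ and choose the $V^h\in\V_{j_h}$ independently and uniformly. We claim that the chain is good with probability at least $1-m(m+2)\delta$.

Let $V'\in\V_j$, and let $k$ be the number of $h$ with $j_h\le j$. If $V'$ lies in the span of $V^1,\ldots,V^k$, then $j=j_k$ by \eqref{minor}, and $V'\in\T_k$ by $(*)$. Suppose that it does not. If $k=m$, then $V'(P)\ne0$. If $k<m$, condition on $V^1,\ldots,V^k$. Then $\det(V',V^1,\ldots,V^m)$ is a nonzero polynomial of degree at most $m$ in the coordinates of $V^{k+1},\ldots,V^m$. By the Schwartz--Zippel lemma (Schwartz, 1980), such a polynomial vanishes with probability at most $m/s$ when its variables are independent and uniform on sets of size at least $s$. By \eqref{size}, the sum of these probabilities over all $V'$ with a given $k$ is at most $\delta$. Summing over $0\le k\le m-1$, and adding $m(m+1)\delta$ for members that are not inner, proves the claim.

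\medskip\noindent\textit{Step 3: Pairs.}
Order each $\V_j$ lexicographically by the key
\[
(|V_1|,\ V_2/V_1,\ \ldots,\ V_{m+1}/V_m).
\]
The key determines $V$, since $V_{m+1}>0$. Consider a good chain and $2\le k\le m$. Taking the first $k-1$ coordinates is a bijection from $\T_k$ onto $C_{j_k,1}\times\cdots\times C_{j_k,k-1}$. It is injective by \eqref{minor}, and it is surjective because $V^k$ is inner. This product set is symmetric, so $\T_k$ splits into pairs whose first $k-1$ coordinates are opposite.

Two members of $\T_k$ share the first $k-1$ entries of their keys exactly when they form a pair. So the members of a pair are adjacent in the order on $\T_k$. The $k$th coordinates of all members of $\T_k$ have the same sign, since they differ by elements of $S_{j_k,k}$. It follows that the first member of each pair is the one with $V_k/V_{k-1}<0$. Thus there is a sign $\sigma_k$ such that coordinate $k-1$ has sign $\sigma_k$ for every first member and sign $-\sigma_k$ for every second member.

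The indices $j_k$, the sets $\T_k$, and the signs $\sigma_k$ can be read off from the forms that vanish at $P$. They are therefore the same for all good chains with common zero $P$.

\medskip\noindent\textit{Step 4: The small systems.}
Let $N$ be a common multiple of the $|\V_j|$. Run through $\V_j$ in order, $N/|\V_j|$ times, to obtain a list $V^{j,1},\ldots,V^{j,N}$. Now let $X$ be a real number, so large that each of the finitely many rational functions involved is defined and has its eventual sign. We will increase $X$ once more below, and then choose a large number $\rho$. For the common zero $P$ of a good chain, the small system at $P$ consists of the forms
\[
V^{j,i}-i\rho^j\quad\text{with }V^{j,i}(P)=0
\]
and the vector $\bm\theta_P$ given by
\[
\theta_{P,g}:=-\sigma_{g+1}X^{b_{g+1}}\quad(1\le g\le m-1),\qquad b_k:=e_{j_k,1}-1.
\]

Suppose that $V^k=V^{j_k,i_k}$, $1\le k\le m$, is a good chain with common zero $P$. We show that the indices $(j_k,i_k)$ form an active set of this system.

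The corresponding forms have one common zero $Q$, given by $V^k(Q)=i_k\rho^{j_k}$. If $V^{j_k,i}\in\T_k$, then $V^{j_k,i}-V^k$ is a linear combination of $V^1,\ldots,V^{k-1}$. So, for fixed $X$,
\[
V^{j_k,i}(Q)-i\rho^{j_k}=(i_k-i)\rho^{j_k}+O(\rho^{j_k-1}).
\]
For $i\ne i_k$ and large $\rho$, this has the sign of $i_k-i$. The balance equation becomes
\begin{equation}\label{local}
\bm\theta_P+\sum_{k=1}^m\Big[y_k\bar V^k+\sum_{i:\,V^{j_k,i}\in\T_k}\sgn(i_k-i)\,\bar V^{j_k,i}\Big]=\bm0,
\end{equation}
which no longer involves $\rho$.

For $k\ge2$, let $s_k:=1$ if $V^k$ is first in its pair and $s_k:=-1$ otherwise. In coordinates $1,\ldots,k-1$ of the inner sum, all pairs cancel except the one containing $i_k$. In these coordinates the inner sum therefore agrees with $s_k\bar V^k$. Substitute
\[
y_1:=0,\qquad y_k:=-s_k+\xi_kX^{b_k}/V^k_{k-1}\quad(2\le k\le m),
\]
and divide coordinate $g$ of Equation~\eqref{local} by $X^{b_{g+1}}$. We obtain the linear equations
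\[
\xi_{g+1}+\sum_{\substack{2\le k\le m\\k\ne g+1}}O\big(X^{b_k+e_{j_k,g}-e_{j_k,k-1}-b_{g+1}}\big)\,\xi_k
=\sigma_{g+1}+\sum_{k=1}^gO\big(X^{e_{j_k,g}-b_{g+1}}\big),
\]
where the implied constants depend on $N$ but not on $X$. Every exponent shown is negative. For $k>g+1$, we have $b_k+e_{j_k,g}<2e_{j_k,g}<e_{j_k,k-1}$. For $k\le g$, we have $e_{j_k,g}<b_{g+1}$, and also $b_k<e_{j_k,k-1}$ if $k\ge2$.

So for large $X$ the equations have a solution, and $\xi_k\to\sigma_k$ as $X\to\infty$. Since $V^k_{k-1}$ has sign $s_k\sigma_k$ and degree greater than $b_k$, the number $y_k+s_k$ has sign $s_k$ and tends to 0. Thus $|y_k|<1$ for large $X$, and the set is active. There are finitely many sets to consider, so one choice of $X$, and then of $\rho$, works for all of them.

\medskip\noindent\textit{Step 5: Counting.}
The number $q$ of common zeros of good chains does not depend on $N$. By Step 2, Step 4, and Lemma~\ref{lem:merge}, some system of $rN+q-1$ forms has at least
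\[
[1-m(m+2)\delta]\binom rmN^m
\]
active sets. Given a large $n$, take the largest admissible $N$ with $rN+q-1\le n$ and adjoin constant forms. Then $N\sim n/r$, so the proportion of active sets among all $\binom nm$ sets has lower limit at least
\[
[1-m(m+2)\delta]\,\frac{r(r-1)\cdots(r-m+1)}{r^m}.
\]
This is arbitrarily close to 1 when $r$ is large and $\delta$ is small. Combining Lemmas~\ref{lem:upper} and \ref{lem:transfer} now proves our main result.

\begin{theorem}\label{thm:many}
Fix $m\ge2$. Let $E(m,n)$ be the largest number of exceptional rates of an $m\times2^n$ commission game that has only finitely many. Then, as $n\to\infty$,
\[
(1-o(1))\,m\binom nm\le E(m,n)\le m\binom{m+n-1}m,
\]
so that $E(m,n)\sim n^m/(m-1)!$. The lower bound holds even if Player's equilibrium strategy must be unique and have full support at every rate, and only exceptions in a prescribed nonempty open subinterval of $(0,1/10)$ are counted.
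\end{theorem}

\begin{remark}
In Model B3 of Ethier and Lee, the payoffs are also additive in Player's five binary choices. Consider commission games in which Player has $k$ such choices, and identify his strategies, too, by their drawing probabilities. His strategy set is then a $k$-dimensional cube. The construction in Lemma~\ref{lem:transfer} uses only that this set is a polytope with $\bm x=\bm0$ in its interior. In Lemma~\ref{lem:upper}, the unit vectors are replaced by the $2k$ affine functions defining the facets, which does not change the leading term. So for fixed $k$, the largest finite number of exceptional rates in these games is asymptotic to $(k+1)\binom n{k+1}$.
\end{remark}

\section{Games with a Fixed Commission}\label{sec:fixed}

We now fix $\alpha\in(0,1/10]$ and count isolated equilibria. For the upper bound, let $(\bm p,\bm y)$ be one, and define $Z$ as in the proof of Lemma~\ref{lem:upper}. Then $Z$ has rank $m-1$, since otherwise $\bm p$ could be moved without changing any of the $n+m$ signs. This leaves at most $\binom{m+n}{m-1}$ choices for $\bm p$. The vectors $\bm y$ that form an equilibrium with a given $\bm p$ make up a convex set, so each $\bm p$ occurs in at most one isolated equilibrium.

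For the lower bound, we use the coordinates $\bm x$ from the proof of Lemma~\ref{lem:transfer}. Let $r:=\lfloor\sqrt n\rfloor$ and $N:=r-1$. Choose $r$ hyperplanes $\langle\bm a_j,\bm x\rangle=\beta_j$ such that any $m-1$ of them meet in a single point, interior to Player's simplex, and no $m$ of them meet. Put $w_0=w_N:=\frac12$ and $w_i:=1$ for $0<i<N$. The proper partial sums of the sequence $(-1)^iw_i$ alternate between $\frac12$ and $-\frac12$, so
\begin{equation}\label{alternate}
\sum_{i=0}^N(-1)^iw_i=0,\qquad\sum_{i=0}^N\sgn(k-i)\,(-1)^iw_i=0\quad(0<k<N).
\end{equation}

Since $\alpha>0$, the functions $f_l(\cdot,0)$ and $f_l(\cdot,\alpha)$ can be prescribed independently. Take $\bm c=\bm0$. For $1\le j\le r$ and $0\le i\le N$, let
\[
f_{j,i}(\bm p,0):=(-1)^iw_i\langle\bm a_j,\bm x\rangle,\qquad f_{j,i}(\bm p,\alpha):=\langle\bm a_j,\bm x\rangle-\beta_j-i\eps.
\]
For the remaining $n-r^2$ decisions, let $f_l(\bm p,0):=0$ and $f_l(\bm p,\alpha):=1$.

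Choose $m-1$ indices $j$, and for each of them choose $i_j$ with $0<i_j<N$. Let $\bm x$ be the common zero of the functions $f_{j,i_j}(\cdot,\alpha)$, and put $y_l:=\sgn f_l(\bm p,\alpha)$ for every decision $l$. For small $\eps>0$, the point $\bm x$ is interior, and $y_{j,i}$ is nonzero and independent of $i$ whenever $j$ was not chosen. For a chosen $j$ we have $y_{j,i}=\sgn(i_j-i)$. By \eqref{alternate}, Player's payoff against $\bm y$ is identically zero. Hence $(\bm p,\bm y)$ is an equilibrium.

It is isolated. A nearby equilibrium has $|y_{j,i_j}|<1$ for the chosen $j$, which fixes $\bm x$ and hence all other coordinates of $\bm y$. Player's indifference then forces $y_{j,i_j}=0$, because the chosen $\bm a_j$ are independent. We have found $\binom r{m-1}(r-2)^{m-1}$ isolated equilibria, which gives our last result.

\begin{theorem}\label{thm:fixed}
Fix $m\ge2$ and $\alpha\in(0,1/10]$. The largest number of isolated equilibria of an $m\times2^n$ commission game at rate $\alpha$ lies between $(1-O(n^{-1/2}))\binom n{m-1}$ and $\binom{m+n}{m-1}$. In particular, it is asymptotic to $\binom n{m-1}$ as $n\to\infty$.
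\end{theorem}

At $\alpha=0$ the game is zero sum, so its equilibria form a convex set and at most one is isolated. Any positive commission, however small, permits the full count.

\section{Summary}

For additive games with a commission, we have matched the natural upper bounds on nonuniqueness with examples. A $2\times2^n$ game with finitely many exceptional rates, in which Player always mixes, has at most $n(n-1)$ of them when $n\ge2$, and this number is attained. For fixed $m$, the largest finite number of exceptional rates is asymptotic to $m\binom nm$, and the largest number of isolated equilibria at one positive rate is asymptotic to $\binom n{m-1}$. We have not found the exact value of $E(m,n)$. The rarity of exceptions in \textit{baccara chemin de fer} thus depends on the particular probabilities of that game. It does not follow from additivity, even when the commission is small and the equilibrium is known to be unique at all but finitely many rates.

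\section*{References}
\begin{list}{}{\setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}\setlength{\leftmargin}{12pt}\setlength{\itemindent}{-12pt}}

\item Balogh, J., Regev, O., Smyth, C., Steiger, W., and Szegedy, M. (2004) Long monotone paths in line arrangements. \textit{Discrete Comput. Geom.} \textbf{32} 167--176.

\item Bern, M., Eppstein, D., Guibas, L., Hershberger, J., Suri, S., and Wolter, J. (1995) The centroid of points with approximate weights. \textit{Proc. 3rd European Symposium on Algorithms}, Lecture Notes in Computer Science \textbf{979}, Springer, pp. 460--472.

\item Ethier, S. N. and G\'amez, C. (2013) A game-theoretic analysis of \textit{baccara chemin de fer}. \textit{Games} \textbf{4} 711--737.

\item Ethier, S. N. and Lee, J. (2023) A game-theoretic analysis of \textit{baccara chemin de fer}, II. \url{https://arxiv.org/abs/2308.00118}.

\item Foster, F. G. (1964) A computer technique for game-theoretic problems I: Chemin-de-fer analyzed. \textit{Computer J.} \textbf{7} 124--130.

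\item Gohberg, I., Lancaster, P., and Rodman, L. (1982) \textit{Matrix Polynomials}. Academic Press, New York.

\item Ickstadt, C., Theobald, T., and von Stengel, B. (2026) Equilibrium numbers in non-square bimatrix games. \url{https://arxiv.org/abs/2609.24878}.

\item Kemeny, J. G. and Snell, J. L. (1957) Game-theoretic solution of baccarat. \textit{Amer. Math. Monthly} \textbf{64} 465--469.

\item R\"orig, T., Witte, N., and Ziegler, G. M. (2009) Zonotopes with large 2D-cuts. \textit{Discrete Comput. Geom.} \textbf{42} 527--541.

\item Schwartz, J. T. (1980) Fast probabilistic algorithms for verification of polynomial identities. \textit{J. ACM} \textbf{27} 701--717.

\end{list}

\end{document}
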